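\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\bm{E}}

\begin{document}

\title{The Effective Data Size of Over-the-Air Computation Aided Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) aided by over-the-air computation, mobile devices differ in how much data they hold and in how well the base station (BS) hears them. Data size selection has been proposed to balance the two, with the aggregation error as the objective and the total data size as a free parameter. We determine how much of the data any protocol can actually exploit. We give an explicit function $N^*$ of the local data sizes and received energies, called the effective data size, and prove that the minimax excess risk is of order $1/\sqrt{N^*}$ for Lipschitz convex losses and $1/N^*$ in the strongly convex case. This holds up to universal constant factors in risk and energy, without smoothness, for every model dimension and every profile of data sizes and energies, once the $K$ devices have on the order of $K\log N^*$ rounds. The lower bound covers all nonlinear interactive protocols. It follows from an information inequality for the Gaussian multiple-access channel with feedback that needs no regularity of the statistical model. The upper bound is attained by uncoded aggregation of local proximal steps, whose energy decreases as the local data size grows. When no device dominates, the law extends to a BS with any number of antennas, and the effective data size is the value of a convex program.
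\end{abstract}

\begin{IEEEkeywords}
Over-the-air computation, federated learning, data size selection, minimax risk, feedback.
\end{IEEEkeywords}

\section{Introduction}

Phones and sensors collect far more data than they can upload. Federated learning (FL) trains a common model on these data by exchanging model updates with a base station (BS) \cite{mcmahan}. Over-the-air computation makes the exchange cheap in spectrum, because all devices transmit at once and the channel adds their signals \cite{nazer,yang}.

The sum that arrives is noisy, and a device with a weak channel cannot contribute its full share. The usual remedy is power control that minimizes the mean-squared error (MSE) of the aggregate \cite{liu,cao}. An \emph{et al.} \cite{an} added a second control, the data size. A weak device trains on fewer samples and receives a smaller weight, subject to a floor $S_T$ on the total number of samples. They minimize the MSE for a given $S_T$, and their experiments show the test accuracy first rising and then falling as $S_T$ grows.

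Behind this lies a question that MSE minimization does not settle. Suppose that device $k$ holds $D_k$ samples and can deliver energy $E_k$ to the BS. \emph{How many samples stored at the BS is this network worth?} An answer has to refer to the risk of the learned model. It also has to allow every protocol, including those that use coding, feedback and unlimited local computation. This paper gives such an answer for convex learning.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{The effective data size:} We define an explicit quantity $N^*$ and show that the network has the minimax risk of $N^*$ pooled samples, up to universal constant factors in risk and energy (Theorem \ref{t:main}). There is no logarithmic gap and no condition on the dimension, the data sizes or the energies. For $K$ identical devices, $N^*=\min\{KD,\,K^2ED,\,e^{K^2E-1}\}$ whenever this is at least one.
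\item \textbf{A converse for general learning problems:} We bound the information that the BS gains about a parameter in terms of the energy of each device and the information in its data (Theorem \ref{t:info}). The bound carries Fano-type lower bounds from pooled data to the wireless setting, for convex and nonconvex models alike.
\item \textbf{An order-optimal uncoded protocol:} Devices send proximal steps in place of gradients, under a short schedule of data size selections. Each device then needs less energy the more data it holds, even for nonsmooth losses. With $D$ samples per device, the saving over the standard guarantee for gradient aggregation is of order up to $D$.
\item \textbf{Multiple antennas:} When no device dominates, a convex program gives the effective data size of a multi-antenna BS, with constants independent of the number of antennas (Theorem \ref{t:mimo}).
\end{itemize}

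\subsection{Related Work}

On the design side, \cite{an} is our starting point, and its region of feasible weights enters the definition of $N^*$. Later work chooses aggregation weights or transmit scalings for heterogeneous devices \cite{azimi,abrar,xiang}, or bounds the risk of stochastic gradient descent (SGD) over noisy links \cite{zhangmou}. These are guarantees for particular algorithms.

On fundamental limits, the closest work is the following. Lee, Barnes and \"Ozg\"ur \cite{lee} study mean estimation over the Gaussian multiple-access channel with one sample per device, equal powers and no feedback. Jha, Mayekar and Tyagi \cite{jmt} treat convex optimization with one device, and Jha \cite{jha} treats smooth convex optimization with devices of equal power. In both, a device encodes a fresh stochastic gradient at each query, so local dataset sizes play no role. Uncoded transmission is known to be exactly optimal for Gaussian sensor networks under symmetry or matching conditions \cite{gastpar,tian}. Niesen and Diggavi \cite{niesen} found three low-power regimes for the symmetric Gaussian diamond network, and their bounds for the asymmetric network differ by a factor $O(\log^4K)$. Theorem \ref{t:info} has the same three regimes, but allows arbitrary observations, unequal devices and feedback. To our knowledge, the minimax risk was not known as a joint function of the local data sizes and energies.

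Our protocol uses several known ideas. Local proximal steps come from \cite{fedprox,wang}, and their description by Moreau envelopes appears in \cite{dinh}. We control generalization by stability \cite{sss,hardt}, which \cite{wang,yuan} apply to proximal methods. The outer loop is a form of recursive regularization \cite{allenzhu} and localization \cite{fkt}, and refining an estimate through feedback goes back to \cite{sk}. What is new on this side is the energy bound for each individual device and the schedule that matches the converse.

\subsection{Paper Organization}

Section \ref{s:model} sets up the problem and Section \ref{s:structure} states the main theorem. Sections \ref{s:lower} and \ref{s:upper} construct the two levels of the protocol. Section \ref{s:opt} proves its convergence and the converse. Section \ref{s:mimo} treats multiple antennas, and Section \ref{s:conclusion} discusses what remains open. Information is measured in nats, and norms are Euclidean.

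\section{System Model and Problem Formulation}\label{s:model}

A BS serves $K$ devices. Device $k$ holds $D_k\ge1$ samples, and all samples are drawn independently from one unknown distribution $P$. The model $w$ lies in a compact convex set $\cW\subset\mathbb{R}^d$. The loss $f(w,z)$ is integrable in the sample $z$, and is convex and $G$-Lipschitz in $w\in\cW$. The risk is $F(w)=\Ex_{z\sim P}f(w,z)$.

There are $T$ rounds. In round $t$, device $k$ transmits $x_{k,t}\in\mathbb{R}^d$ and the BS receives
\begin{equation}
y_t=\sum_{k=1}^K h_kx_{k,t}+n_t,
\end{equation}
where the gains $h_k\ne0$ are known and the noise vectors $n_t\sim\mathcal{N}(0,\sigma^2I_d)$ are independent. The downlink is noiseless. A \emph{protocol} may take $x_{k,t}$ to be any measurable function of the data and private randomness of device $k$, of public randomness $\Omega$, and of all earlier channel outputs. At the end, the BS computes $\hat w\in\cW$ from $\Omega$ and the channel outputs. The protocol may depend on everything except $P$.

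We measure energy at the receiver, per model coordinate and relative to the noise. Given budgets $\bE=(E_1,\dots,E_K)$, the design problem is as follows.

\begin{prob}\label{p:main}
\begin{align}
\inf_{\text{protocol}}\ \sup_P\quad&\Ex F(\hat w)-\min_{w\in\cW}F(w)\nonumber\\
\text{s.t.}\quad&\frac{h_k^2}{d\sigma^2}\sum_{t}\Ex\|x_{k,t}\|^2\le E_k\quad\text{for all }k\text{ and }P.\label{e:energy}
\end{align}
\end{prob}

Thus $E_k$ is $T$ times the permitted average received signal-to-noise ratio of device $k$. Let $\cR_0(\bE)$ be the supremum of the value of Problem \ref{p:main} over all $(\cW,f)$ with $\operatorname{diam}\cW\le B$. For $\mu>0$, let $\cR_\mu(\bE)$ be the supremum over all $(\cW,f)$ when $P$ is restricted to distributions that make $F$ $\mu$-strongly convex. For a learner with direct access to $N$ samples, the corresponding rates are $GB/\sqrt N$ and $G^2/(\mu N)$.

\section{Optimal Solution Structure}\label{s:structure}

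\subsection{From Data Size Selection to Effective Data Size}

In \cite{an}, device $k$ amplifies a signal of power $c_k$ by $b_k$, and the BS amplifies the sum by $a$. The device is therefore heard with weight $\beta_k=ab_kh_k$. Using at least $S$ samples in total corresponds to the constraints $\beta_k\le D_k/S$ and $\sum_k\beta_k=1$.

We modify this design in two ways. We set the noise term $a^2d\sigma^2$ to $G^2/S$, the sampling error of $S$ samples. We also take $c_k=G^2/\min(D_k,S)$, where \cite{an} treats $c_k$ as a constant. Section \ref{s:lower} shows that the resulting energies are attainable. The constraints on the probability vector $\beta$ become
\begin{equation}\label{e:test}
\beta_k\le\frac{D_k}{S},\qquad\beta_k^2\max\Big(1,\frac{S}{D_k}\Big)\le E_k\qquad\text{for all }k.
\end{equation}
Adding up the largest admissible values of the $\beta_k$ shows that (\ref{e:test}) is feasible if and only if $\Gamma(S,\bE)\ge S$, where
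\begin{equation}
\Gamma(S,\bE)\triangleq\sum_{k=1}^K\min\Big\{D_k,\sqrt{E_k\,S\min(D_k,S)}\Big\}.
\end{equation}

One value of $S$ is not enough. A problem whose natural scale is $S$ samples can require on the order of $\ln(en/S)$ nats per coordinate before it is solved to the accuracy of $n$ samples. We therefore call a real number $n\ge1$ \emph{supportable} under $\bE$ if
\begin{equation}\label{e:support}
\Gamma\Big(S,\frac{\bE}{\ln(en/S)}\Big)\ge S\qquad\text{for all }S\in[1,n].
\end{equation}
If $n$ is supportable, so is every number in $[1,n]$, and $n\le\sum_kD_k$. The \emph{effective data size} $N^*(\bE)$ is the largest supportable number, or $1$ if there is none. The maximum is attained by continuity.

\subsection{Main Result}

\begin{thm}\label{t:main}
There is a universal constant $C_0\ge1$ such that the following hold for all $K$, $d$, $\{D_k\}$, $\bE$, $G$, $B$ and $\mu$.
\begin{enumerate}
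\item[(a)] If $T\ge512K\log_2N^*(\bE)$, then
\[
\cR_0(C_0\bE)\le\frac{C_0\,GB}{\sqrt{N^*(\bE)}},\qquad\cR_\mu(C_0\bE)\le\frac{C_0\,G^2}{\mu N^*(\bE)}.
\]
\item[(b)] For every $T$,
\[
\cR_0(\bE)\ge\frac{GB}{160\sqrt{N^*(4\bE)}},\qquad\cR_\mu(\bE)\ge\frac{G^2}{452\,\mu N^*(4\bE)}.
\]
\end{enumerate}
\end{thm}

In a typical FL system, each device holds a small part of the usable data. Then one equation suffices and the slack in energy disappears. Define
\begin{equation}\label{e:ncirc}
N^\circ(\bE)\triangleq\max\Big\{S\ge0:\ \sum_{k=1}^K\min\big\{D_k,\sqrt{E_kD_kS}\big\}\ge S\Big\}.
\end{equation}

\begin{cor}\label{c:simple}
Suppose that $N^\circ=N^\circ(\bE)\ge1$, that $T\ge512K\log_2N^\circ$, and that no device dominates, in the sense that
\begin{equation}\label{e:nodom}
\max_kD_k\le\frac{N^\circ}{C_0\ln(eN^\circ)}.
\end{equation}
Then $\cR_0(\bE)$ and $\cR_\mu(\bE)$ are within universal constant factors of $GB/\sqrt{N^\circ}$ and $G^2/(\mu N^\circ)$, respectively.
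\end{cor}
\begin{IEEEproof}
Taking $S=n$ in (\ref{e:support}) shows that $N^*\le\max(1,N^\circ)$ for any budgets. Also $N^\circ(4\bE)\le4N^\circ$, by replacing $S$ with $S/4$ in (\ref{e:ncirc}). The lower bounds now follow from Theorem \ref{t:main}(b).

For the upper bounds, let $n=N^\circ/C_0\ge1$ and $\beta_k=\min\{D_k,\sqrt{E_kD_kN^\circ}\}/N^\circ$. These weights sum to one. Fix $S\in[1,n]$ and let $m=\ln(en/S)$. Then $mS\le n$, and $mD_k\le n$ by (\ref{e:nodom}). Hence $\beta_k\le D_k/S$ and
\[
m\beta_k^2\max(1,S/D_k)\le E_k\,m\max(D_k,S)/N^\circ\le E_k/C_0.
\]
So $n$ is supportable under $\bE/C_0$, and Theorem \ref{t:main}(a) applies to these budgets.
\end{IEEEproof}

\begin{remark}
Let $D_k=D$ and $E_k=E$. The binding cases of (\ref{e:support}) are $S=1$ and $S=n$, which give
\[
N^*=\max\big\{1,\ \min\{KD,\ K^2ED,\ e^{K^2E-1}\}\big\}.
\]
All the data are usable once $E\ge\max\{1/K,\ \ln(eKD)/K^2\}$. Compare this with sending subgradients of norm up to $G$. The budget then forces $a^2d\sigma^2\ge TG^2/(K^2E)$, and the standard SGD bound contains the term $GB/\sqrt{K^2E}$. That bound reaches the pooled rate only when $E$ is of order $D/K$.
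\end{remark}

\subsection{Decomposition}

The protocol runs in stages. A \emph{selection of size $J$} consists of integer data sizes $S_k$ and weights $\beta_k$ with
\begin{equation}\label{e:selection}
0\le S_k\le J,\qquad0\le\beta_k\le2S_k/J,\qquad\sum_k\beta_k=1.
\end{equation}
Its \emph{cost} to device $k$ is $\kappa_k=\beta_k^2J/S_k$, with $\kappa_k=0$ if $\beta_k=0$. Unlike in \cite{an}, the weight is not tied to the data size. A weak device lowers its weight but keeps its samples, because they reduce its cost.

The lower-level problem is to run one stage with a given selection, reaching the accuracy of $J$ samples with energy $O(\kappa_k)$ at every device. The upper-level problem is to choose selections of geometrically decreasing sizes whose total cost to each device $k$ is $O(E_k)$.

\section{Solution for the Lower-Level Problem}\label{s:lower}

A stage is given a starting point $w_0\in\cW$ and a known continuous convex regularizer $R$ such that $\Phi=F+R$ is $\lambda$-strongly convex on $\cW$. Its aim is to approach the minimizer $w^*$ of $\Phi$. Devices with $\beta_k=0$ stay silent. For every other device, $F_k$ denotes the average loss over its $S_k$ selected samples.

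\begin{algorithm}
\caption{One stage of over-the-air proximal aggregation.}\label{a:stage}
\KwIn{A selection of size $J$, the regularizer $R$, the modulus $\lambda$ and the point $w_0$.}
Number the active devices so that $S_1\le S_2\le\cdots$. Set $q_k=\sum_{l\le k}\beta_l$ and $\omega_k=q_k^2-q_{k-1}^2$, with $q_0=0$\;
Set $\gamma_k=S_k/(\lambda J)$, $\eta=1/(4K\lambda)$ and $\tau=512K$\;
Choose $a>0$ with $a^2d\sigma^2=4KG^2/J$, and set $b_k=\omega_k/(ah_k)$\;
\For{$t=0,\dots,\tau-1$}{
Device $k$ computes $v_{k,t}=\arg\min_{v\in\cW}\{F_k(v)+R(v)+\|v-w_t\|^2/(2\gamma_k)\}$\;
Device $k$ transmits $x_{k,t}=b_k(w_t-v_{k,t})/\gamma_k$\;
The BS broadcasts $w_{t+1}=w_t-\eta\,a\,y_t$\;
}
\KwOut{The projection $w^+$ of $\frac1\tau\sum_{t=0}^{\tau-1}w_t$ onto $\cW$.}
\end{algorithm}

\begin{lem}\label{l:stage}
Let $R$ and $w_0$ be fixed, and write $r=\|w_0-w^*\|$ and $\rho^2=G^2/(\lambda^2J)$. With $C_1=2^{22}$, Algorithm \ref{a:stage} satisfies
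\begin{equation}\label{e:contract}
\Ex\|w^+-w^*\|^2\le r^2/32+C_1\rho^2.
\end{equation}
The expected energy of device $k$, measured as in (\ref{e:energy}), is at most $C_1\kappa_k(1+r^2/\rho^2)$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:stage}.
\end{IEEEproof}

\begin{remark}
A subgradient of a nonsmooth loss can have norm $G$ arbitrarily close to the optimum. A proximal step avoids this, because its squared length is controlled by an excess risk. Convergence bounds only the weighted average of these excess risks, whereas (\ref{e:energy}) constrains each device. The proof shows that device $k$ can exceed the average bound by a factor of order at most $1/q_k^2$. The reweighting in line 1 gives $\omega_k\le2q_k\beta_k$, which cancels that factor in the energy.
\end{remark}

\section{Solution for the Upper-Level Problem}\label{s:upper}

Fix an integer $L\ge1$ and a supportable number $n=2^{2L+7}$. Condition (\ref{e:support}) tests each scale separately against the budget. The next lemma shows that all scales can be served together.

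\begin{lem}\label{l:ladder}
Let $n_j=2^{-j}n$. There are probability vectors $\pi^{(1)},\dots,\pi^{(L)}$ such that, for every $k$,
\begin{equation}\label{e:ladder}
\pi_k^{(j)}\le\frac{D_k}{n_j}\quad\text{for all }j,\qquad\sum_{j=1}^L\big(\pi_k^{(j)}\big)^2\Big(1+\frac{n_j}{D_k}\Big)\le73E_k.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:ladder}.
\end{IEEEproof}

Each stage needs its own samples, although a device may hold only one. Assigning samples to stages at random resolves this. Let $J_j=64\cdot4^{L-j}$, so that $J_1=n/8$ and $J_L=64$.

\begin{lem}\label{l:alloc}
Using only public randomness, one can choose $2L$ selections, two of each size $J_1,\dots,J_L$, that use pairwise disjoint sets of samples. Their expected total cost to device $k$ is at most $2336E_k$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:alloc}.
\end{IEEEproof}

\section{Convergence and Optimality for Training}\label{s:opt}

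\subsection{Convergence: Proof of Theorem \ref{t:main}(a)}

Let $w_0^*$ minimize $F$. In the strongly convex case, $\frac\mu2\|w-w_0^*\|^2\le F(w)-F(w_0^*)\le G\|w-w_0^*\|$, so every $w\in\cW$ is within $2G/\mu$ of $w_0^*$. An arbitrary point therefore has excess risk at most $GB$ in the convex case and $2G^2/\mu$ in the strongly convex case. This settles $N^*(\bE)<512$.

Otherwise, take the largest $n=2^{2L+7}\le N^*(\bE)$, so that $J_1>N^*(\bE)/32$. Draw the selections of Lemma \ref{l:alloc} and condition on them. The samples of a stage are independent of all earlier stages, so Lemma \ref{l:stage} applies conditionally on the past. Call a stage \emph{well started} if $\Ex r^2\le32C_1\rho^2$. Such a stage ends at mean squared distance at most $2C_1\rho^2$ from its minimizer, and uses energy at most $C_1(1+32C_1)\kappa_k$.

\emph{Main pass.} Given $\lambda_1>0$, set
\[
\lambda_j=8^{j-1}\lambda_1,\qquad\epsilon_j=\frac{G^2}{\lambda_jJ_j}=2^{1-j}\epsilon_1,\qquad\rho_j^2=\frac{\epsilon_j}{\lambda_j}=16^{1-j}\rho_1^2.
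\]
Suppose that we have $u_0\in\cW$ with
\begin{equation}\label{e:start}
\Ex\|u_0-w_0^*\|^2\le32C_1\rho_1^2.
\end{equation}
Put $\Phi_0=F$. For $j=1,\dots,L$, let $\Phi_j=\Phi_{j-1}+\frac{\lambda_j}{2}\|\cdot-u_{j-1}\|^2$, with minimizer $w_j^*$ over $\cW$. Let $u_j$ be the output of Algorithm \ref{a:stage} with a selection of size $J_j$, regularizer $\Phi_j-F$, modulus $\lambda_j$ and starting point $u_{j-1}$. The BS outputs $\hat w=u_L$.

By the optimality of $w_j^*$,
\begin{equation}\label{e:tele}
\Phi_j(w_j^*)\le\Phi_{j-1}(w_{j-1}^*)+\frac{\lambda_j}{2}\|w_{j-1}^*-u_{j-1}\|^2.
\end{equation}
Since $\Phi_{j-1}(w_j^*)\ge\Phi_{j-1}(w_{j-1}^*)$, this gives $\|w_j^*-u_{j-1}\|\le\|w_{j-1}^*-u_{j-1}\|$. Starting from (\ref{e:start}) and using $2\rho_{j-1}^2=32\rho_j^2$, induction shows that $\Ex\|w_{j-1}^*-u_{j-1}\|^2\le32C_1\rho_j^2$ and that every stage is well started. Summing (\ref{e:tele}) yields
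\[
\Ex F(w_L^*)\le\Ex\Phi_L(w_L^*)\le F(w_0^*)+16C_1\sum_j\epsilon_j\le F(w_0^*)+32C_1\epsilon_1.
\]
Moreover, $\Ex[F(u_L)-F(w_L^*)]\le\sqrt{2C_1}\,G\rho_L$, and $G\rho_L=\sqrt{J_L}\,\epsilon_L\le8\epsilon_1$. Hence
\begin{equation}\label{e:risk}
\Ex F(\hat w)-F(w_0^*)\le\big(32C_1+8\sqrt{2C_1}\big)\frac{G^2}{\lambda_1J_1}.
\end{equation}

\emph{Convex case.} Take $\lambda_1=G/(B\sqrt{J_1})$. Then $\rho_1=B$, so any $u_0\in\cW$ satisfies (\ref{e:start}), and (\ref{e:risk}) is of order $GB/\sqrt{J_1}$.

\emph{Strongly convex case.} Take $\lambda_1=\mu$, so that (\ref{e:risk}) is of order $G^2/(\mu J_1)$. To obtain $u_0$, first run Algorithm \ref{a:stage} with $R=0$ and $\lambda=\mu$ on the other $L$ selections, in the order $J_L,\dots,J_1$. Start anywhere in $\cW$, and start each later stage at the previous output. The first stage is well started, because $r^2\le4G^2/\mu^2=256\rho^2$. The value of $\rho^2$ falls by a factor of four per stage, so all the later ones are well started too. The last has $\rho=\rho_1$, and its output satisfies (\ref{e:start}).

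Averaging over the selections, device $k$ spends at most $2336\,C_1(1+32C_1)E_k$. The number of rounds is at most $2L\cdot512K\le512K\log_2N^*(\bE)$. This proves part (a). \hfill$\blacksquare$

\subsection{An Information Inequality for All Protocols}

Let $U_k$ consist of the data and private randomness of device $k$. Write $U=(U_1,\dots,U_K)$, and let $U_{-k}$ omit $U_k$. After division by $\sigma$, the channel reads
\[
Y_t=\sum_kX_{k,t}+Z_t,\qquad Z_t\sim\mathcal{N}(0,I).
\]
Let $Y$ collect all outputs, and let $\cE_k$ be a finite upper bound on $\sum_t\Ex\|X_{k,t}\|^2$. Under (\ref{e:energy}) we may take $\cE_k=dE_k$. In this subsection the inputs may have any dimension, so feedback after every symbol is covered.

\begin{lem}\label{l:innov}
Let $W$ be a random variable that determines $\Omega$, with $(U,W)$ independent of the channel noise. Then every protocol satisfies
\begin{equation}\label{e:innov}
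2I(U;Y|W)\le\sum_{k=1}^K\sqrt{2\,\cE_k\,I(U_k;Y|W)}.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:innov}.
\end{IEEEproof}

In words, a device can add coherently to the received signal only to the extent that its own data predict that signal.

\begin{thm}\label{t:info}
Let $U_1,\dots,U_K$ be conditionally independent given a random parameter $\theta$, and let $(\theta,U)$, $\Omega$ and the channel noise be independent. Suppose that $I(\theta;U_k)\le i_k$. If a protocol achieves $I(\theta;Y|\Omega)\ge H>0$, then
\begin{equation}\label{e:info}
H\le\sum_{k=1}^K\min\Big\{i_k,\sqrt{\cE_k\min(i_k,H)}\Big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
First apply Lemma \ref{l:innov} with $W=(\Omega,\theta,U_{-k})$. Only the $k$th term on the right survives, and we get
\begin{equation}\label{e:leak}
I(U_k;Y|\Omega,\theta,U_{-k})\le\cE_k/2.
\end{equation}
Let $\mathcal{A}$ be the set of $k$ for which the minimum in (\ref{e:info}) equals $i_k$. Let $\Sigma_1$ and $\Sigma_2$ be the parts of the sum over $k\in\mathcal{A}$ and $k\notin\mathcal{A}$, respectively. Suppose, for a contradiction, that $\Sigma_1+\Sigma_2<H$.

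Now take $W=(\Omega,U_{\mathcal{A}})$ and $I_0=I(U;Y|W)$. Conditional independence gives $I(\theta;U_{\mathcal{A}})\le\Sigma_1$, so data processing gives
\begin{equation}\label{e:genie}
H\le I(\theta;U_{\mathcal{A}})+I(\theta;Y|W)\le\Sigma_1+I_0.
\end{equation}
For $k\notin\mathcal{A}$, the chain rule and (\ref{e:leak}) give
\[
I(U_k;Y|W)\le I(U_k;\Omega,\theta,U_{-k})+I(U_k;Y|\Omega,\theta,U_{-k})\le i_k+\cE_k/2.
\]
If $i_k\le H$, then $k\notin\mathcal{A}$ forces $\cE_k<i_k$, so $2I(U_k;Y|W)\le3i_k$. If $i_k>H$, we use $I(U_k;Y|W)\le I_0$. In both cases,
\[
2I(U_k;Y|W)\le\max(3,\,2I_0/H)\,\min(i_k,H).
\]
The terms with $k\in\mathcal{A}$ vanish in (\ref{e:innov}). Hence $2I_0\le\Sigma_2\sqrt{\max(3,2I_0/H)}$. If $2I_0>3H$, this gives $2I_0\le\Sigma_2^2/H<H$, which is impossible. Therefore $2I_0\le\sqrt3\,\Sigma_2$, and (\ref{e:genie}) gives $H\le\Sigma_1+\Sigma_2$, the desired contradiction.
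\end{IEEEproof}

The function $\Gamma$ came from a linear design. It now reappears as a limit on all protocols.

\begin{cor}\label{c:fano}
Suppose that the samples are i.i.d.\ given $\theta$, and that one sample $z$ has $I(\theta;z)\le H/S$, where $H,S>0$. If a protocol obeys (\ref{e:energy}) and its output has $I(\theta;\hat w)\ge H$, then $\Gamma(S,d\bE/H)\ge S$.
\end{cor}
\begin{IEEEproof}
We have $I(\theta;\hat w)\le I(\theta;Y|\Omega)$. Put $i_k=D_kH/S$ and $\cE_k=dE_k$ in (\ref{e:info}), and multiply by $S/H$.
\end{IEEEproof}

For pooled data, these hypotheses are the usual way of showing that $S$ samples are necessary. Corollary \ref{c:fano} upgrades any such argument to the wireless setting, whatever the loss or the model class.

\subsection{Optimality: Proof of Theorem \ref{t:main}(b)}

Fix $s\in(0,1/2]$ and $\lambda>0$. For $\theta\in[-1,1]^d$, let $z\in\{\pm1\}^d$ have independent coordinates with $\Ex z=s\theta$. Set
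\[
\ell=\frac{Gs}{2\lambda\sqrt d},\qquad\cW=[-\ell,\ell]^d,\qquad f(w,z)=\frac\lambda2\|w\|^2-\frac{G}{2\sqrt d}\langle w,z\rangle.
\]
The loss is $\lambda$-strongly convex. It is $G$-Lipschitz on $\cW$, because $\lambda\ell\sqrt d+G/2\le G$. The diameter of $\cW$ is $Gs/\lambda$. The risk is minimized at $\ell\theta$, so with $\hat\theta=\hat w/\ell$,
\begin{equation}\label{e:reduce}
F(\hat w)-\min F=\frac{G^2s^2}{8\lambda}\cdot\frac{\|\hat\theta-\theta\|^2}{d}.
\end{equation}

The number $n=2N^*(4\bE)$ is not supportable under $4\bE$. So there is $S\in[1,n]$ such that $\Gamma(S,4\bE/m)<S$, where $m=\ln(en/S)\ge1$. Take $s=1/(2\sqrt S)$, $H=dm/4$, and $\theta$ uniform on $[-1,1]^d$. In each coordinate, bound the Kullback--Leibler divergence from a fair sign by the $\chi^2$ divergence $s^2\theta_i^2$. This gives $I(\theta;z)\le ds^2\le H/S$.

By Corollary \ref{c:fano}, every feasible protocol has $I(\theta;\hat\theta)<dm/4$. The differential entropy of $\theta$ is $d\ln2$, so the Gaussian maximum entropy bound yields
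\[
\frac{\Ex\|\hat\theta-\theta\|^2}{d}\ge\frac{2}{\pi e}e^{-m/2}=\frac{2}{\pi e}\sqrt{\frac{S}{en}}.
\]
By (\ref{e:reduce}), and since $16\pi e^{3/2}<226$, the average excess risk is at least $G^2/(226\lambda\sqrt{Sn})$. The choice $\lambda=\mu$ gives at least $G^2/(226\mu n)$. The choice $\lambda=Gs/B$ makes the diameter $B$ and gives $GB/(113\sqrt n)$. Substituting $n=2N^*(4\bE)$ proves part (b). \hfill$\blacksquare$

\section{Extension to a Multi-Antenna Base Station}\label{s:mimo}

Let the BS have $M$ antennas and known channel vectors $\bm h_k\in\mathbb{R}^M$. In round $t$ it receives the $M\times d$ matrix $\sum_k\bm h_kx_{k,t}^{\mathsf T}$ plus noise with independent $\mathcal{N}(0,\sigma^2)$ entries. The budgets are $\sum_t\Ex\|x_{k,t}\|^2\le d\sigma^2P_k$, with $P_k>0$. The risks $\cR_0$ and $\cR_\mu$ are defined as before.

\begin{prob}\label{p:mimo}
\begin{align*}
N_M\triangleq\max_{S\ge0,\ \bm Q\succeq0}\quad&S\\
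\text{s.t.}\quad&\sum_{k=1}^K\min\Big\{D_k,\sqrt{P_kD_kS\,\bm h_k^{\mathsf T}\bm Q\bm h_k}\Big\}\ge S,\qquad\operatorname{tr}\bm Q=1.
\end{align*}
\end{prob}

Problem \ref{p:mimo} is convex, because the geometric mean is concave. It takes the place of the nonconvex joint design of beamforming and device selection in \cite{yang}.

\begin{thm}\label{t:mimo}
Suppose that $N_M\ge1$. There is a universal $c>0$ such that $\cR_0\ge c\,GB/\sqrt{N_M}$ and $\cR_\mu\ge c\,G^2/(\mu N_M)$ for every $T$. If (\ref{e:nodom}) holds with $N_M$ in place of $N^\circ$, and $T\ge512MK\log_2N_M$, then both bounds are attained up to a universal constant factor.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:mimo}.
\end{IEEEproof}

\section{Conclusion and Further Discussion}\label{s:conclusion}

For convex learning, a wireless network is worth $N^*$ pooled samples, up to constant factors in risk and energy. Capped aggregation weights, as in data size selection, together with uncoded proximal steps attain this limit. Coding can improve only the constants. When no device dominates, the right total data size is the solution $N^\circ$ of (\ref{e:ncirc}).

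The same answer applies to the sensor fusion task raised at the end of \cite{an}, provided that the fusion center can broadcast. For observations in the unit ball, the loss $\frac12\|w\|^2-\langle w,z\rangle$ turns Theorem \ref{t:main}(a) into an MSE bound of order $1/N^*$ for estimating their mean. The instance used for part (b) is, after scaling, a task of this kind.

The results have limits. The constants in the upper bound are large and were not optimized. The protocol assumes identically distributed data, exact local proximal steps, a noiseless downlink, and energy constraints in expectation. We do not determine the risk with fewer than order $K\log N^*$ rounds, or for a multi-antenna BS when one device dominates. For nonconvex losses we have only the converse of Corollary \ref{c:fano}.

\appendices

\section{Proof of Lemma \ref{l:stage}}\label{app:stage}

All indices refer to active devices. Write $\Phi^*=\Phi(w^*)$, $\epsilon=G^2/(\lambda J)=\lambda\rho^2$ and $\nu=a^2d\sigma^2$. The parameters satisfy
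\[
\sum_k\omega_k=1,\quad\omega_k\le2q_k\beta_k\le\frac{4S_k}{J},\quad\gamma_k\le\frac1\lambda,\quad\eta\tau=\frac{128}{\lambda},\quad\eta\nu=\epsilon.
\]
Define the Moreau envelopes
\[
\Psi_k(w)=\min_{v\in\cW}\Big\{F_k(v)+R(v)+\frac{\|v-w\|^2}{2\gamma_k}\Big\},\qquad\Psi=\sum_k\omega_k\Psi_k.
\]
We use the following standard facts \cite{bc}. The minimizer $v_k(w)$ is a nonexpansive function of $w$. The envelope $\Psi_k$ is convex on $\mathbb{R}^d$, and its gradient $(w-v_k(w))/\gamma_k$ is $1/\gamma_k$-Lipschitz. A gradient step of size $\eta$ on a convex function with $1/\eta$-Lipschitz gradient is nonexpansive.

Since $\sum_k\omega_k/\gamma_k\le4K\lambda=1/\eta$, the last fact applies to $\Psi$. The algorithm performs
\[
w_{t+1}=w_t-\eta\big(\nabla\Psi(w_t)+an_t\big),\qquad\Ex\|an_t\|^2=\nu.
\]

\emph{Step 1: Optimization.} Condition on the data and on $w_t$. Convexity and smoothness give, respectively,
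\begin{align*}
\Ex\|w_{t+1}-w^*\|^2&\le\|w_t-w^*\|^2-2\eta\big(\Psi(w_t)-\Psi(w^*)\big)+\eta^2\|\nabla\Psi(w_t)\|^2+\eta^2\nu,\\
\Ex\Psi(w_{t+1})&\le\Psi(w_t)-\tfrac\eta2\|\nabla\Psi(w_t)\|^2+\tfrac\eta2\nu.
\end{align*}
Add $2\eta$ times the second inequality to the first, take full expectations, and sum over $t\le\tau-2$. The result is
\[
\sum_{t=1}^{\tau-1}\Ex[\Psi(w_t)-\Psi(w^*)]\le\frac{r^2}{2\eta}+\tau\epsilon.
\]
Taking $v=w^*$ in each envelope gives $\Ex\Psi(w^*)\le\Phi^*$ and $\Ex\Psi(w_0)\le\Phi^*+r^2/(2\eta)$. Therefore
\begin{equation}\label{e:sgd}
\frac1\tau\sum_{t=0}^{\tau-1}\big(\Ex\Psi(w_t)-\Phi^*\big)\le\frac{\lambda r^2}{128}+\epsilon.
\end{equation}

\emph{Step 2: Stability.} Replace one sample of device $l$ and keep the channel noise fixed. The objective that defines $v_l(w)$ is $1/\gamma_l$-strongly convex, and it changes by a $2G/S_l$-Lipschitz function. So for every $w$, the point $v_l(w)$ moves by at most $2G\gamma_l/S_l=2G/(\lambda J)$, and $\nabla\Psi(w)$ moves by at most $2G\omega_l/S_l\le8G/J$.

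By nonexpansiveness, each $w_t$ moves by at most $8\eta\tau G/J=1024G/(\lambda J)$. Each $v_{k,t}$ then moves by at most $1026G/(\lambda J)$.

Let the replacement of a sample $z$ be an independent copy, and let $v_{k,t}'$ be the resulting point. It is independent of $z$ and has the law of $v_{k,t}$, so $\Ex f(v_{k,t}',z)=\Ex F(v_{k,t})$. Using the Lipschitz property and averaging over the samples of device $l$, we obtain
\begin{equation}\label{e:gen}
\big|\Ex[F_l(v_{k,t})-F(v_{k,t})]\big|\le\delta\triangleq1026\,\epsilon\qquad\text{for all }k,l,t.
\end{equation}

\emph{Step 3: A bound for each device.} Define
\[
A_k=\frac1\tau\sum_{t=0}^{\tau-1}\Ex\Big[\Phi(v_{k,t})-\Phi^*+\frac{\|w_t-v_{k,t}\|^2}{2\gamma_k}\Big]\ge0,\qquad
\tilde A_k=\frac1\tau\sum_{t=0}^{\tau-1}\big(\Ex\Psi_k(w_t)-\Phi^*\big).
\]
By (\ref{e:gen}), $A_k\le\tilde A_k+\delta$. With (\ref{e:sgd}), this gives
\begin{equation}\label{e:avg}
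\sum_k\omega_kA_k\le\Delta\triangleq\frac{\lambda r^2}{128}+1027\,\epsilon.
\end{equation}
If $l\le k$, then $\gamma_l\le\gamma_k$. Taking $v=v_{l,t}$ in the definition of $\Psi_k(w_t)$ and using (\ref{e:gen}) gives $\tilde A_k\le A_l+\delta$. Hence $A_k\le A_l+2\delta$ for all $l\le k$. Multiply by $\omega_l$ and sum over $l\le k$. Since $\sum_{l\le k}\omega_l=q_k^2$,
\begin{equation}\label{e:each}
q_k^2A_k\le\Delta+2\delta.
\end{equation}

\emph{Step 4: Accuracy and energy.} Strong convexity of $\Phi$ and $\gamma_k\le1/\lambda$ give, for every $k$,
\begin{align*}
\|w_t-w^*\|^2&\le2\|v_{k,t}-w^*\|^2+2\|w_t-v_{k,t}\|^2\\
&\le\frac4\lambda\Big[\Phi(v_{k,t})-\Phi^*+\frac{\|w_t-v_{k,t}\|^2}{2\gamma_k}\Big].
\end{align*}
Average over $t$, and over $k$ with weights $\omega_k$. Jensen's inequality, the nonexpansiveness of the projection and (\ref{e:avg}) give $\Ex\|w^+-w^*\|^2\le4\Delta/\lambda=r^2/32+4108\rho^2$. This proves (\ref{e:contract}).

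By $\omega_k\le2q_k\beta_k$ and (\ref{e:each}), the energy of device $k$ is
\begin{align*}
\frac{\omega_k^2}{\nu}\sum_{t=0}^{\tau-1}\frac{\Ex\|w_t-v_{k,t}\|^2}{\gamma_k^2}
&\le\frac{2\tau\omega_k^2A_k}{\nu\gamma_k}=\frac{256J}{S_k}\cdot\frac{\omega_k^2A_k}{\epsilon}\\
&\le1024\,\kappa_k\frac{\Delta+2\delta}{\epsilon}=1024\,\kappa_k\Big(\frac{r^2}{128\rho^2}+3079\Big).
\end{align*}
This is at most $C_1\kappa_k(1+r^2/\rho^2)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:ladder}}\label{app:ladder}

For each integer $i\ge0$ with $9^i\le L$, let block $i$ consist of the indices $j\le L$ with $9^i\le j<9^{i+1}$. Put $\bar S_i=2^{1-9^i}n\in[1,n]$. Then $\ln(en/\bar S_i)=1+(9^i-1)\ln2\ge9^i/2$. By (\ref{e:support}) and (\ref{e:test}), there is a probability vector $\alpha^{(i)}$ with
\begin{equation}\label{e:alpha}
\alpha_k^{(i)}\le D_k/\bar S_i,\qquad9^i\big(\alpha_k^{(i)}\big)^2\max(1,\bar S_i/D_k)\le2E_k.
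\end{equation}

Each block keeps only the amplitude that earlier blocks have not claimed. With an empty maximum equal to zero, define
\[
g_k^{(i)}=\max\Big\{0,\ 3^i\alpha_k^{(i)}-\max_{l<i}3^l\alpha_k^{(l)}\Big\}.
\]
The sum over $i$ telescopes, so
\[
\sum_ig_k^{(i)}=\max_i3^i\alpha_k^{(i)}\le\sqrt{2E_k}.
\]
The sum over $k$ satisfies
\[
\sum_kg_k^{(i)}\ge3^i-\sum_{l<i}3^l\ge3^i/2.
\]
For $j$ in block $i$, set $\pi_k^{(j)}=g_k^{(i)}/\sum_lg_l^{(i)}$. Then $\pi_k^{(j)}\le2\cdot3^{-i}g_k^{(i)}\le2\alpha_k^{(i)}$. Since $n_j\le\bar S_i/2$, the first claim in (\ref{e:ladder}) follows.

Block $i$ has at most $8\cdot9^i$ indices, so
\[
\sum_j\big(\pi_k^{(j)}\big)^2\le32\sum_i\big(g_k^{(i)}\big)^2\le64E_k.
\]
The numbers $n_j$ in block $i$ sum to at most $\bar S_i$, so (\ref{e:alpha}) gives
\[
\sum_j\big(\pi_k^{(j)}\big)^2\frac{n_j}{D_k}\le\sum_i4\big(\alpha_k^{(i)}\big)^2\frac{\bar S_i}{D_k}\le8E_k\sum_i9^{-i}\le9E_k.
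\]
Adding the two bounds proves the second claim. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:alloc}}\label{app:alloc}

Create two stages for each $j\le L$. Assign each sample independently to at most one stage, with probability $p_j=2^{-j-1}$ for each stage of index $j$. This is possible because $2\sum_jp_j<1$. Note that $J_j=p_jn_j$.

Fix a stage of index $j$, and abbreviate $p=p_j$, $J=J_j$ and $\pi=\pi^{(j)}$. The numbers $m_k$ of samples that the devices contribute to this stage are independent and binomial with parameters $(D_k,p)$. Let $\tilde\beta_k=\pi_km_k/(pD_k)$. By (\ref{e:ladder}), $\tilde\beta_k\le m_k/J$. The sum $\sum_k\tilde\beta_k$ has mean one and variance at most $\sum_k\pi_k^2/(pD_k)\le1/J$. By Chebyshev's inequality, it is below $1/2$ with probability at most $4/J$.

The probability that this happens in some stage is at most $\sum_j8/J_j\le1/6$. We draw the assignment conditioned on its happening in no stage. This at most doubles the expectation of any nonnegative quantity.

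Set $S_k=\min(m_k,J)$, discard any surplus samples, and set $\beta_k=\tilde\beta_k/\sum_l\tilde\beta_l$. Then $\beta_k\le\min(1,2\tilde\beta_k)\le2S_k/J$, so (\ref{e:selection}) holds. The cost satisfies
\[
\kappa_k\le4\pi_k^2\,\frac{m_k^2+Jm_k}{(pD_k)^2}.
\]
Before conditioning, $\Ex m_k=pD_k$ and $\Ex m_k^2\le(pD_k)^2+pD_k$. The right side therefore has mean at most $4\pi_k^2(1+(J+1)/(pD_k))\le8\pi_k^2(1+n_j/D_k)$. Doubling for the conditioning, summing over the $2L$ stages and using (\ref{e:ladder}) gives $32\cdot73E_k=2336E_k$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l:innov}}\label{app:innov}

We use the I-MMSE identity \cite{gsv} in conditional form. If $\Ex\|V\|^2<\infty$ and $Z\sim\mathcal{N}(0,I)$ is independent of $(V,A)$, then
\[
2I(V;V+Z|A)=\int_0^1\Ex\big\|V-\Ex[V\,|\,A,\sqrt s\,V+Z]\big\|^2\,ds.
\]
Let $V_t=\sum_kX_{k,t}$, and let $A_t$ consist of $W$ and the outputs before round $t$. Define
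\[
\hat V_t(s)=\Ex[V_t\,|\,A_t,\sqrt s\,V_t+Z_t],\qquad\hat V_{k,t}(s)=\Ex[V_t\,|\,U_k,A_t,\sqrt s\,V_t+Z_t].
\]
The vector $V_t$ is a function of $(U,A_t)$, and $Z_t$ is independent of $(U,A_t)$. Hence
\begin{align*}
2I(U;Y_t|A_t)&=\int_0^1\Ex\|V_t-\hat V_t(s)\|^2\,ds,\\
2I(U;Y_t|U_k,A_t)&=\int_0^1\Ex\|V_t-\hat V_{k,t}(s)\|^2\,ds.
\end{align*}
Both quantities are finite. Subtracting them, and using the chain rule and the Pythagorean identity, gives
\[
2I(U_k;Y_t|A_t)=\int_0^1\Ex\|\hat V_{k,t}(s)-\hat V_t(s)\|^2\,ds.
\]
The error $V_t-\hat V_t(s)$ is orthogonal to $\hat V_t(s)$, and $X_{k,t}$ is a function of $(U_k,A_t)$. Therefore
\[
\Ex\|V_t-\hat V_t(s)\|^2=\sum_k\Ex\langle X_{k,t},V_t-\hat V_t(s)\rangle=\sum_k\Ex\langle X_{k,t},\hat V_{k,t}(s)-\hat V_t(s)\rangle.
\]
Integrate over $s$ and sum over $t$. By the chain rule, the left side becomes $2I(U;Y|W)$. By the Cauchy--Schwarz inequality, the $k$th term on the right is at most $\sqrt{\cE_k}\,\big(2\sum_tI(U_k;Y_t|A_t)\big)^{1/2}=\sqrt{2\cE_kI(U_k;Y|W)}$. \hfill$\blacksquare$

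\section{Proof of Theorem \ref{t:mimo}}\label{app:mimo}

\emph{Upper bound.} Let $\bm Q$ solve Problem \ref{p:mimo}, and put $\bm g_k=\bm Q^{1/2}\bm h_k$. Devices with $\bm g_k=0$ stay silent. Replace each round by $M$ rounds. To send $x_k$, device $k$ transmits $(g_{k,i}/\|\bm g_k\|)x_k$ in the $i$th of them, which leaves its energy unchanged. The BS multiplies the $i$th received matrix by the $i$th row of $\bm Q^{1/2}$ and adds the results.

It obtains $\sum_k\|\bm g_k\|x_k$ plus white noise of variance $\sigma^2\operatorname{tr}\bm Q=\sigma^2$. This is a single-antenna network with $E_k=P_k\bm h_k^{\mathsf T}\bm Q\bm h_k$ and $N^\circ=N_M$. The protocol of Corollary \ref{c:simple} gives the claim.

\emph{Lower bound.} We split the receiver noise among the devices, as \cite{jha} does with equal shares, but choose the shares by duality. We then bound Fisher information by mutual information, following \cite{barnes}.

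Let $n=2N_M$. For $\nu\in[0,\infty)^K$, define
\[
\psi(\nu,\bm Q)=\sum_k\Big(n\nu_k\,\bm h_k^{\mathsf T}\bm Q\bm h_k+\frac{D_kP_k}{P_k+\nu_k}\Big).
\]
The infimum of the $k$th term over $\nu_k$ is at most $\min\{D_k,\,2(P_kD_kn\,\bm h_k^{\mathsf T}\bm Q\bm h_k)^{1/2}\}$. Since $S=n$ is infeasible in Problem \ref{p:mimo}, $\inf_\nu\psi\le2n$ for every $\bm Q\succeq0$ with unit trace.

The function $\psi$ is continuous, convex in $\nu$ and affine in $\bm Q$, and the set of such $\bm Q$ is compact and convex. By the minimax theorem \cite{sion} and continuity, some $\nu$ with positive entries has $\max_{\bm Q}\psi\le3n$. Thus
\begin{equation}\label{e:dual}
\sum_k\nu_k\bm h_k\bm h_k^{\mathsf T}\preceq3I_M,\qquad\sum_k\frac{D_kP_k}{P_k+\nu_k}\le3n.
\end{equation}

Consider $K$ separate channels with feedback, $\tilde y_{k,t}=x_{k,t}+\mathcal{N}(0,\frac13\sigma^2\nu_kI_d)$. They can simulate the original channel: form $\sum_k\bm h_k\tilde y_{k,t}^{\mathsf T}$ and add public Gaussian noise whose columns have covariance $\sigma^2(I_M-\frac13\sum_k\nu_k\bm h_k\bm h_k^{\mathsf T})$. It suffices to treat protocols for these channels. Let $\Pi$ consist of their outputs and the public randomness.

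Use the instance leading to (\ref{e:reduce}) with $s=1/(2\sqrt n)$, and fix $\theta$. Let $\zeta_k$ be the gradient in $\theta$ of the log-likelihood of the data of device $k$. Its coordinates are independent. Each is a sum of $D_k$ independent centered terms with range at most $8s/3$. Hence $\Ex\|\zeta_k\|^2\le2dD_ks^2$, and Hoeffding's lemma gives $\ln\Ex e^{\langle u,\zeta_k\rangle}\le D_ks^2\|u\|^2$ for all $u$.

The Donsker--Varadhan inequality then gives $\Ex\|\Ex[\zeta_k|\Pi]\|^2\le4D_ks^2I(U_k;\Pi)$. Separate channels are a special case of vector inputs, and the $U_k$ are independent for fixed $\theta$. So (\ref{e:leak}) gives $I(U_k;\Pi)\le3dP_k/(2\nu_k)$. Together,
\begin{equation}\label{e:fisher}
\Ex\|\Ex[\zeta_k|\Pi]\|^2\le6ds^2D_k\min(1,P_k/\nu_k)\le12ds^2\frac{D_kP_k}{P_k+\nu_k}.
\end{equation}

Reveal the public randomness, and then the outputs $\tilde y_{k,t}$ one at a time in round order. The likelihood factorizes over devices, so revealing $\tilde y_{k,t}$ changes the conditional law of $U_k$ only. The conditional means of $\zeta_1,\dots,\zeta_K$ are therefore martingales that start at zero and never move in the same step. It follows that their final values are orthogonal.

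The law of $\Pi$ is a finite mixture with positive weights that are polynomial in $\theta$, and its score is $\sum_k\Ex[\zeta_k|\Pi]$. By orthogonality, (\ref{e:fisher}) and (\ref{e:dual}), its Fisher information $\mathcal{I}(\theta)$ has trace at most $36ds^2n=9d$. For the prior density $\prod_i\cos^2(\pi\theta_i/2)$ on $[-1,1]^d$, the van Trees inequality \cite{gill} states that
\[
\Ex\|\hat\theta-\theta\|^2\ge\frac{d^2}{\Ex\operatorname{tr}\mathcal{I}(\theta)+d\pi^2}.
\]
The right side is at least $d/19$. By (\ref{e:reduce}), the average excess risk is at least $G^2s^2/(152\lambda)$, where $s^2=1/(8N_M)$. The choices $\lambda=Gs/B$ and $\lambda=\mu$ give the two lower bounds. \hfill$\blacksquare$

\end{document}
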